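\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof.} }

\begin{document}
\title{\textbf{On the optimal convergence rates of powered extremes from Gaussian norms}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~The Maxwell distribution is the law of the length of a centred isotropic Gaussian vector in $\R^3$. We study the powered maximum of the norms of $n$ independent copies of an arbitrary non-constant Gaussian vector in a real separable Banach space. In a Hilbert space, its distribution and density are expanded uniformly in the mean, the covariance and the dimension. The worst-case Kolmogorov distance to the Gumbel law has exact order $1/\log n$ for every fixed power. In dimension at least two it has exact order $(\log n)^{-3/2}$ for the best real power. In dimension at least three, no approximation with three continuously chosen parameters has a better order. If the norm does not come from an inner product, the worst-case distance over all means and covariances stays away from zero, whatever powers are used. Finally, for a fixed Gaussian vector and any norm, the square is the only power whose distances $\Delta_n$ satisfy $\sum\Delta_n/n<\infty$.
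\end{quote}

\section{Introduction}

Sample maxima often approach the Gumbel law $\Lambda(x)=\exp(-e^{-x})$ very slowly. For normal samples of size $n$, Hall \cite{Hall79} showed that the best rate is $1/\log n$; see Nair \cite{Nair} for expansions and de Haan and Resnick \cite{dHR} for general distributions. Hall \cite{Hall80} then found that the square of the maximum, and no other fixed positive power, converges at rate $1/(\log n)^2$. Zhou and Ling \cite{ZL} refined this and treated densities. Cohen \cite{Cohen} reached the same rate with the penultimate extreme value approximation. The choice of power for a fixed distribution with a regular tail was studied by Teugels and Vanroelen \cite{TV} and Wadsworth et al.\ \cite{WTJ}.

Huang et al.\ \cite{Huang} showed that the square plays the same role for the Maxwell distribution. This is the law of a molecular speed $\|X\|$, with $X\sim N(0,\sigma^2I_3)$. One may ask what survives under a drift, an anisotropic covariance, a large dimension or another norm. For a fixed centred vector in a Hilbert space the tail of $\|X\|$ is classical \cite{Zol}, but these asymptotics are not uniform in the covariance. When the dimension grows with $n$, Gumbel limits in the centred isotropic case follow from Anderson et al.\ \cite{ACH} and Bose et al.\ \cite{BDM}, with different arguments in different regimes. Cai and Hu \cite{CH} compare maxima of possibly dependent Gaussian chaoses with Gaussian maxima when an effective rank dominates the sixth power of the logarithm of their number. In Banach spaces, laws of large numbers for Gaussian samples go back to Goodman \cite{Good}. We know of no earlier Gumbel approximation that is uniform in the mean and the covariance.

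Our purpose is to decide when such an approximation exists, how accurate it can be, and why the square is special.

Throughout, $E\neq\{0\}$ is a real separable Banach space and $\cG(E)$ is the set of non-constant Gaussian vectors in $E$, with arbitrary means. For independent copies $X_i$ of $X\in\cG(E)$, put $M_n=\max_{i\le n}\|X_i\|$ and $L=\log n$. To include non-positive powers, let $\psi_t(r)=(r^t-1)/t$ and $\psi_0=\log$. Define
\[
\Delta_n(X,t)=\inf_{c>0,\,d\in\R}\ \sup_{x\in\R}\big|\PP(\psi_t(M_n)\le cx+d)-\Lambda(x)\big|,\qquad
\Delta_n^*(X)=\inf_{t\in\R}\Delta_n(X,t).
\]
For $t>0$, $\Delta_n(X,t)$ is the error for $M_n^t$ with the best normalizing constants. We prove the following dichotomy, in which the suprema are over $\cG(E)$:
\begin{align*}
&E\text{ Hilbert, }\dim E\ge2:&&\sup_X\Delta_n(X,t)\asymp L^{-1},\qquad \sup_X\Delta_n^*(X)\sim C_EL^{-3/2};\\
&E\text{ not Hilbert}:&&\liminf_{n\to\infty}\ \sup_X\Delta^*_n(X)>0.
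\end{align*}
Here $0<C_E<\infty$, and ``Hilbert'' refers to the given norm. Thus the uniform Gumbel law characterizes Hilbert spaces, and the rate $L^{-2}$ of \cite{Hall80,Huang} cannot be kept uniformly. For each fixed $X$, on the other hand, an averaged form of Hall's phenomenon holds for every norm.

Section 2 contains the lemmas and Section 3 the theorems. Three examples are analysed in Section 4, and the theorems are proved in Section 5.

\section{Auxiliary results}

Let $Z,Z_1,Z_2,\dots$ be independent standard normal variables, with distribution function $\Phi$ and density $\phi$, and let $G$ have law $\Lambda$. Let $F$ be the distribution function of $\|X\|^2$, and put
\[
S=-\log(-\log F),\qquad V(s)=F^{\leftarrow}(\Lambda(s)),\qquad V_t=\psi_t(\sqrt V).
\]
Then $\psi_t(M_n)\overset{d}{=}V_t(L+G)$ and $\PP(M_n^2\le q)=\Lambda(S(q)-L)$. Derivatives are right derivatives where necessary. For large $n$ we set
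\[
U_{n,t}(x)=\frac{V_t(L+x)-V_t(L)}{V_t'(L)}.
\]
We also write $\|P\|_\Lambda=\sup_x\Lambda'(x)|P(x)|$ and $\gamma_j=\min_{\deg P<j}\|x^j-P\|_\Lambda>0$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{lemma}\label{le.1}
Let $X\in\cG(E)$ and $\sigma^2=\sup\{\mathrm{Var}f(X):f\in E^*,\|f\|\le1\}$. Then $\|X\|\overset{d}{=}h(Z)$, where $h$ is positive, convex and nondecreasing, $h(z)\ge\sigma z$, and $h'(z)\uparrow\sigma\in(0,\infty)$ as $z\to\infty$.
\end{lemma}

\pf Ehrhard's inequality \cite{Ehr}, \cite[Chapter 4]{Bog} says that $A\mapsto\Phi^{-1}(\PP(X\in A))$ is concave under Minkowski combinations of convex sets of positive measure. Applied to balls, it shows that $r\mapsto\Phi^{-1}(\PP(\|X\|\le r))$ is concave. Hence its generalized inverse $h$ is convex. It is positive because $\PP(X=0)=0$.

If $\|f\|\le1$, we may choose its sign so that $\EE f(X)\ge0$. Then $\|X\|\ge f(X)$ gives $h(z)\ge z\sqrt{\mathrm{Var}f(X)}$. Finally, $r^{-2}\log\PP(\|X\|>r)\to-1/(2\sigma^2)$ by \cite[Section 3.1]{LT}, the mean having no effect on this limit. So $h(z)/z\to\sigma$. \qed

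\medskip
For a continuous nondecreasing function $U$, put
\[
D(U)=\inf_A\sup_x|\Lambda(A(U(x)))-\Lambda(x)|,\qquad r(U)=\frac{U(1)-U(0)}{U(0)-U(-1)},
\]
where $A$ runs over the increasing affine maps. The distribution function and the quantile function of a law on $[0,1]$ have the same uniform distance from the identity. Applying this to $\Lambda(A(U(G)))$ gives $\Delta_n(X,t)=D(U_{n,t})$.

\begin{lemma}\label{le.2}
The following hold with absolute constants.

(i) If $U(-1)<U(0)$, then $D(U)\ge c\min\{1,|r(U)-1|\}$.

(ii) Let $P$ be a polynomial of degree at most $3$ with coefficients bounded by $\delta$, and let $T\ge2$. Suppose that $|U(x)-x|\le1$ and $|U(x)-x-P(x)|\le\eta e^{|x|/8}$ for $|x|\le T$. Then
\[
D(U)=\min_{\deg R\le1}\|P-R\|_\Lambda+O(\delta^2+\eta+e^{-T/2}).
\]
\end{lemma}

\pf If $A$ achieves a small error $\tau$, then
\begin{equation}\label{eq.three}
A(U(x))=x+O(\tau),\qquad x=-1,0,1.
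\end{equation}
This proves (i).

For (ii) we may assume that $\tau=\delta+\eta+e^{-T/2}$ is small. Let $R$ be affine with coefficients $O(\tau)$, and put $\tilde U=U-R(U)$. For $|x|\le T$ we have $|\tilde U(x)-x|\le2+|x|/4$ and
\[
\tilde U(x)-x=P(x)-R(x)+O\big((\eta+\tau^2)e^{|x|/8}\big).
\]
Since $\Lambda'$ and $\Lambda''$ are $O(e^{-|x|})$, Taylor's formula gives
\[
\Lambda(\tilde U)-\Lambda=\Lambda'(P-R)+O(\eta+\tau^2)\quad\text{on }[-T,T].
\]
Outside this interval $\Lambda(\tilde U)-\Lambda$ is $O(e^{-T/2})$ by monotonicity, and so is $\Lambda'(P-R)$. Taking $R=0$ gives $D(U)=O(\tau)$. By \eqref{eq.three}, the infimum in $D(U)$ may therefore be restricted to maps $A(y)=y-R(y)$ with $R$ as above. The minimizer of $\|P-R\|_\Lambda$ also has coefficients $O(\delta)$, and (ii) follows. \qed

\medskip
In the rest of this section $E$ is a Hilbert space. Each $Y\in\cG(E)$ satisfies
\begin{equation}\label{eq.KL}
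\|Y\|^2\overset{d}{=}q_0+\sum_j(\mu_j+\sqrt{\lambda_j}Z_j)^2,\qquad q_0\ge0,\quad\lambda_j>0,\quad\sum_j(\lambda_j+\mu_j^2)<\infty.
\end{equation}
This variable has a density, and its variance is $v^2=\sum_j(2\lambda_j^2+4\lambda_j\mu_j^2)$. Put $W=(\|Y\|^2-\EE\|Y\|^2)/v$ and $a_j=2\lambda_j/v\le\sqrt2$. Then
\[
\rho_Y(du)=\sum_j\Big\{u\mathbf 1_{(0,a_j)}(u)\,du+\frac{4\lambda_j\mu_j^2}{v^2}\,\delta_{a_j}(du)\Big\}
\]
is a probability measure on $[0,\sqrt2]$. The moment generating function of the noncentral chi-square law gives, for $\rho=\rho_Y$ and $\Re z<1/\sqrt2$,
\begin{equation}\label{eq.k}
\EE e^{zW}=e^{k_\rho(z)},\qquad k_\rho(z)=\frac{z^2}{2}\int\frac{\rho(du)}{1-uz}.
\end{equation}
Let $\cR$ be the weak closure of $\{\rho_Y:Y\in\cG(E)\}$, which is compact. Let $\Gamma$ consist of the two rays $\arg z=\pm\pi/3$, oriented upwards. For $\rho\in\cR$ and $\eta\ge0$ define
\[
p_{\rho,\eta}(y)=\frac1{2\pi i}\int_\Gamma\frac{e^{k_\rho(z)-yz}}{1+\eta z}\,dz,\qquad p_\rho=p_{\rho,0},\qquad \ell_j(\rho)=(\log p_\rho)^{(j)}(0).
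\]
Tilted contours for quadratic forms appear in Rice \cite{Rice}. The point of the next lemma is that one contour gives bounds for all spectra, even when the characteristic function is not integrable.

\begin{lemma}\label{le.3}
(i) If $\rho=\rho_Y$ and $\mathcal E$ is an independent standard exponential variable, then $W-\eta\mathcal E$ has density $p_{\rho,\eta}$ on $(-1/6,1/6)$. Moreover $\PP(0<W\le15)\ge c_0$, with $c_0>0$ absolute.

(ii) There are absolute constants $r_0\in(0,1/6)$, $\eta_0>0$ and $C$ such that, for $\rho\in\cR$ and $0\le\eta\le\eta_0$, the function $\log p_{\rho,\eta}$ is holomorphic in $|y|<r_0$ and satisfies there
\[
|\log p_{\rho,\eta}|\le C,\qquad|\log p_{\rho,\eta}-\log p_\rho|\le C\eta.
\]
The quantities $\ell_j(\rho)$, $j\ge0$, are continuous in $\rho$.
\end{lemma}

\pf Let $z=re^{i\varphi}$ with $\pi/3\le|\varphi|\le\pi/2$, so that $\cos2\varphi\le-\cos\varphi\le0$. For $0\le u\le\sqrt2$,
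\[
\Re\frac{z^2}{1-uz}=\frac{r^2(\cos2\varphi-ur\cos\varphi)}{|1-uz|^2}\le-\frac{r^2\cos\varphi}{1+ur}\le-\Big(\frac r{\sqrt2}-\frac12\Big)\cos\varphi .
\]
Hence, in these two sectors,
\begin{equation}\label{eq.sector}
\Re k_\rho(z)\le\frac18-\frac{\Re z}{2\sqrt2},\qquad|1+\eta z|\ge1.
\end{equation}
On $\Gamma$ we have $\Re z=r/2$, and $1/(4\sqrt2)>1/6$. So $p_{\rho,\eta}$ is holomorphic in the disc $|y|<1/6$, with $|p_{\rho,\eta}|\le C$ and $|p_{\rho,\eta}-p_\rho|\le C\eta$. By dominated convergence $p_\rho$ depends continuously on $\rho$, uniformly on the disc.

For $-1/6<y_1<y_2<1/6$, L\'evy's inversion formula reads
\[
\PP(y_1<W-\eta\mathcal E<y_2)=\lim_{T\to\infty}\frac1{2\pi i}\int_{-iT}^{iT}\frac{e^{k_\rho(z)}}{1+\eta z}\,\frac{e^{-y_1z}-e^{-y_2z}}{z}\,dz .
\]
Move the path to $\Gamma$. By \eqref{eq.sector}, the connecting arcs contribute at most $C\int_{\pi/3}^{\pi/2}e^{-T\cos\varphi/6}d\varphi\to0$. This identifies the density.

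By \eqref{eq.k}, $\EE W^4=3+12\int u^2\rho(du)\le27$. H\"older's inequality gives $\EE|W|\ge27^{-1/2}$, and so $\PP(\pm W>0)\ge(\EE|W|/2)^2\ge1/108$. As $\PP(W>15)\le1/225$, (i) is proved.

It remains to bound $p_\rho(0)$ from below. By Lemma \ref{le.1}, $W\overset{d}{=}w(Z)$ with $w$ convex, and $w$ is strictly increasing because $W$ has no atoms. Let $w(z_0)=0$. The bounds on $\PP(\pm W>0)$ give $|z_0|\le C$. Also $p_\rho(0)w'(z_0)=\phi(z_0)$, while convexity gives
\[
1\ge\EE W_+^2\ge w'(z_0)^2\,\EE(Z-z_0)_+^2 .
\]
Thus $p_\rho(0)\ge c$, and this extends to $\cR$ by continuity. For small absolute $r_0$ and $\eta_0$ we then have $|p_{\rho,\eta}(y)-p_\rho(0)|\le p_\rho(0)/2$ on $|y|<r_0$, which yields (ii). \qed

\medskip
We now use exponential tilting, as in the saddlepoint method \cite{Dan}. Let $X\in\cG(E)$ have parameters $\lambda_j,\mu_j$ in \eqref{eq.KL}, and let $K(\theta)=\log\EE e^{\theta\|X\|^2}$. For $q>\EE\|X\|^2$ there is a unique $\theta\in(0,1/(2\max_j\lambda_j))$ with $K'(\theta)=q$. Under the measure $e^{\theta\|X\|^2-K(\theta)}d\PP$, the vector $X$ has the law of some $Y\in\cG(E)$, with parameters
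\[
\frac{\lambda_j}{1-2\theta\lambda_j},\qquad\frac{\mu_j}{1-2\theta\lambda_j},
\]
and $\EE\|Y\|^2=q$. Let $v$, $W$ and $\rho=\rho_Y$ refer to this $Y$, and put $\kappa=\theta v$. Conversely, every $Y\in\cG(E)$ and every $\kappa>0$ arise in this way: tilt $Y$ by $e^{-(\kappa/v)\|Y\|^2}$ to obtain $X$. Both operations preserve centring. Finally, put
\[
\alpha=V''/V',\qquad\beta=\alpha',\qquad\eps=V'/V .
\]

\begin{lemma}\label{le.4}
There are absolute constants $\kappa_0,s_0$ such that $S(q)\ge s_0$ implies $q>\EE\|X\|^2$ and $\kappa\ge\kappa_0$. Whenever $\kappa\ge\kappa_0$,
\begin{equation}\label{eq.S}
S(q+vy)=k_\rho(-\kappa)+\log\kappa+\kappa y-\log p_\rho(y)+O(1/\kappa),\qquad|y|<r_0,
\end{equation}
where the remainder is holomorphic and $O(1/\kappa)$ in the complex disc. Moreover, at $s=S(q)$ we have $s\le\kappa^2$, $s\le2k_\rho(-\kappa)\le2\theta q$ and
\begin{equation}\label{eq.ab}
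\alpha=\frac{\ell_2(\rho)}{\kappa^2}+O(\kappa^{-3}),\quad\beta=\frac{\ell_3(\rho)}{\kappa^3}+O(\kappa^{-4}),\quad\beta'=O(\kappa^{-4}),\quad0<\eps\le\frac2{\theta q}.
\end{equation}
In particular, with absolute constants,
\begin{equation}\label{eq.bounds}
|\alpha|+\eps\le Cs^{-1},\qquad|\beta|\le Cs^{-3/2},\qquad|\beta'|\le Cs^{-2}\qquad(s\ge s_0).
\end{equation}
\end{lemma}

\pf Changing the measure gives
\[
1-F(q+vy)=e^{K(\theta)-\theta q}\,\EE[e^{-\kappa W};W>y].
\]
Letting $y\to-\infty$, we find $k_\rho(-\kappa)=\theta q-K(\theta)\le\theta q$. From \eqref{eq.k},
\begin{equation}\label{eq.kb}
\frac{\kappa}{2\sqrt2}-\frac14\le k_\rho(-\kappa)\le\frac{\kappa^2}2 .
\end{equation}
By Lemma \ref{le.3}(i), $1-F(\EE\|X\|^2)\ge c_0$ and $1-F(q)\ge c_0e^{-\kappa^2/2-15\kappa}$. This proves the first assertion.

The density of $W-\mathcal E/\kappa$ at $y$ is $\kappa\EE[e^{-\kappa(W-y)};W>y]$. Therefore
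\[
1-F(q+vy)=\kappa^{-1}e^{-k_\rho(-\kappa)-\kappa y}\,p_{\rho,1/\kappa}(y).
\]
By \eqref{eq.kb}, the right side is $O(e^{-\kappa/6})$ in the complex disc $|y|<r_0$. Now $-\log(-\log(1-w))+\log w$ extends holomorphically to $w=0$ and vanishes there. So \eqref{eq.S} follows from Lemma \ref{le.3}(ii). With \eqref{eq.kb}, it gives the bounds on $s$.

Cauchy's estimates yield $vS'(q)=\kappa+O(1)$ and $v^jS^{(j)}(q)=-\ell_j(\rho)+O(1/\kappa)$ for $j=2,3,4$. Thus $V$ is the smooth local inverse of $S$, and
\[
\sigma_j:=S^{(j)}/(S')^j=-\ell_j(\rho)\kappa^{-j}+O(\kappa^{-j-1}).
\]
Since $\alpha=-\sigma_2$ and $d\sigma_j/ds=\sigma_{j+1}-j\sigma_2\sigma_j$, we have
\[
\beta=-\sigma_3+2\sigma_2^2,\qquad\beta'=-\sigma_4+7\sigma_2\sigma_3-8\sigma_2^3.
\]
Together with $\eps=1/(qS'(q))$, this proves \eqref{eq.ab} and \eqref{eq.bounds}. \qed

\medskip
Write $\alpha_n,\beta_n,\eps_n$ for the values at $s=L$. The last two lemmas serve for the lower bounds.

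\begin{lemma}\label{le.5}
Let $Y_n\in\cG(E)$ have measure $\rho_n$, and let $q_n$ and $v_n^2$ be the mean and variance of $\|Y_n\|^2$. Suppose that $m_n=\int(1+uL)^{-1}\rho_n(du)$ is bounded away from zero. For large $n$ there are $\kappa_n\in[\sqrt L,\sqrt{2L/m_n}]$ and $X^{(n)}\in\cG(E)$, centred if $Y_n$ is, for which
\[
\alpha_n=\frac{\ell_2(\rho_n)}{\kappa_n^2}+O(L^{-3/2}),\qquad\beta_n=\frac{\ell_3(\rho_n)}{\kappa_n^3}+O(L^{-2}),\qquad\eps_n\le\frac{Cv_n}{\kappa_nq_n}.
\]
\end{lemma}

\pf The continuous function $k_{\rho_n}(-\kappa)+\log\kappa$ is less than $L$ at $\sqrt L$. It exceeds $L$ at $\sqrt{2L/m_n}$, since this point is at most $L$ for large $n$. Choose $\kappa_n$ where it equals $L$, and let $X^{(n)}$ correspond to $(Y_n,\kappa_n)$. By \eqref{eq.S}, the estimates \eqref{eq.ab} hold at a point $s=L+O(1)$. They transfer to $s=L$ by \eqref{eq.bounds} and $(\log\eps)'=\alpha-\eps$. \qed

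\medskip
For $0\le a<1$ and $0\le b<1$, put
\[
\rho_{a,b}(du)=u\mathbf 1_{(0,a)}(u)\,du+u\mathbf 1_{(0,b)}(u)\,du+\Big(1-\frac{a^2+b^2}2\Big)\delta_b(du).
\]
For $b>0$ this is the measure of the planar vector
\[
Y_{a,b}=\big(m+\sqrt{b/2}\,Z_1,\ \sqrt{a/2}\,Z_2\big),\qquad 2bm^2=1-(a^2+b^2)/2,
\]
which has $v=1$. Thus $\rho_{a,0}\in\cR$ if $\dim E\ge2$.

\begin{lemma}\label{le.6}
There is a nondegenerate compact interval $J\subset(0,1)$ on which $\ell_2(\rho_{a,0})<0$, $\ell_3(\rho_{a,0})>0$, and $\ell_3(\rho_{a,0})/|\ell_2(\rho_{a,0})|^{3/2}$ is strictly monotone in $a$.
\end{lemma}

\pf We have $\partial_ak_{\rho_{a,0}}(z)=a^2z^3/(2(1-az))$, and $|1-az|\ge\sqrt3/2$ on $\Gamma$. By \eqref{eq.sector} we may differentiate under the integral defining $p_{\rho_{a,0}}$. So the $\ell_j(\rho_{a,0})$ are continuously differentiable in $a$. Since $p_{\delta_0}=\phi$, we get, uniformly in $|y|<r_0$ as $a\to0$,
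\[
p_{\rho_{a,0}}(y)=\phi(y)-\frac{a^3}6\phi'''(y)+o(a^3)=\phi(y)\Big\{1+\frac{a^3}6(y^3-3y)\Big\}+o(a^3).
\]
Hence $\ell_2\to-1$ and $\ell_3\sim a^3$. The ratio is therefore a non-constant $C^1$ function near $0$, and $J$ can be taken around a small $a>0$ where its derivative is not zero. \qed

\section{Main result}

For $X$ in a Hilbert space, let $b_n=\sqrt{V(L)}$, so that $\PP(\|X\|\le b_n)=e^{-1/n}$. Put
\begin{equation}\label{eq.norm}
c_n=\tfrac12b_n^{t-2}V'(L),\quad d_n=\psi_t(b_n),\quad\xi_n(t)=\alpha_n+\frac{t-2}2\,\eps_n,\quad t_n=2-\frac{2\alpha_n}{\eps_n}.
\end{equation}
The power $t_n$ solves $\xi_n(t)=0$, and it may be large or negative. It is the analogue of the power in \cite[(2.9)]{WTJ}. We begin with the expansions of the distribution and the density.

\begin{theorem}\label{th.1}
Let $E$ be a Hilbert space and $B>0$. There are $C_B$ and $n_B$, depending only on $B$, with the following property. Let $n\ge n_B$, $X\in\cG(E)$ and $|\xi_n(t)|\le B/L$. Let $g_n$ be the density of $(\psi_t(M_n)-d_n)/c_n$, and put $P_n(x)=\xi_n(t)x^2/2+\beta_nx^3/6$. Then
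\begin{align}
\sup_x\big|\PP(\psi_t(M_n)\le c_nx+d_n)-\Lambda(x)+\Lambda'(x)P_n(x)\big|&\le C_BL^{-2},\label{eq.cdf}\\
\int_\R\big|g_n-\Lambda'+(\Lambda'P_n)'\big|\,dx&\le C_BL^{-2}.\label{eq.pdf}
\end{align}
\end{theorem}

\begin{remark}
By \eqref{eq.bounds}, the theorem applies to every fixed $t$ and to $t=t_n$. Uniformly in $X$, the total variation distance to $\Lambda$ is $O(1/L)$ in the first case and $O(L^{-3/2})$ in the second. In particular, maxima from an arbitrary triangular array of Gaussian Hilbert norms, i.i.d.\ within rows, are asymptotically Gumbel. No relation between $n$, the dimension and the spectrum is needed.
\end{remark}

The next theorem shows that these rates are optimal.

\begin{theorem}\label{th.2}
Let $E$ be a Hilbert space and fix $t\in\R$.

(i) Uniformly in $E$ and $X\in\cG(E)$,
\[
\Delta_n(X,t)=\frac{\gamma_2}2|\xi_n(t)|+O(L^{-3/2}),\qquad\Delta_n^*(X)=\frac{\gamma_3}6|\beta_n|+O(L^{-2}).
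\]

(ii) For large $n$, $c/L\le\sup_X\Delta_n(X,t)\le C/L$, where $c$ and $C$ depend only on $t$.

(iii) If $\dim E\ge2$, then
\[
\lim_{n\to\infty}L^{3/2}\sup_X\Delta_n^*(X)=C_E:=\frac{\gamma_3}6\sup_{\rho\in\cR}\Big(\frac{\rho(\{0\})}2\Big)^{3/2}|\ell_3(\rho)|,
\]
and $C_E$ lies between two absolute positive constants.

If $\dim E=\infty$, then (ii) and (iii) also hold for suprema over centred $X$, with $\cR$ formed from centred vectors.
\end{theorem}

A powered Gumbel approximation has three parameters $t,c,d$. The exponent $3/2$ is not a defect of this particular family.

\begin{theorem}\label{th.3}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $E$ be a Hilbert space with $\dim E\ge3$, and let $n\ge n_0$. Let $(\Psi_\vartheta)_{\vartheta\in\R^3}$ be any family of real functions, and let $\vartheta(X)\in\R^3$ be a weakly continuous function of the law of $X\in\cG(E)$. Both may depend on $n$. Then
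\[
\sup_X\ \sup_r\big|\PP(M_n\le r)-\Psi_{\vartheta(X)}(r)\big|\ge cL^{-3/2}.
\]
\end{theorem}

We turn to general norms.

\begin{theorem}\label{th.4}
If the norm of $E$ does not come from an inner product, then
\[
\liminf_{n\to\infty}\ \sup_{X\in\cG(E)}\Delta_n^*(X)>0.
\]
Consequently, $\sup_X\Delta_n^*(X)\to0$ if and only if $E$ is a Hilbert space, and the same is true of $\sup_X\Delta_n(X,t)$ for each $t$.
\end{theorem}

\begin{theorem}\label{th.5}
Let $E$ be any real separable Banach space, and fix $X\in\cG(E)$. There are numbers $\omega_n\ge0$ with $\omega_n\sqrt{\log n}\to0$ and $\sum_n\omega_n\sqrt{\log n}/n<\infty$ such that, for every fixed $t\in\R$,
\begin{equation}\label{eq.fixed}
\Delta_n(X,t)=\frac{\gamma_2|t-2|}{4\log n}+O\big((\log n)^{-3/2}+\omega_n\big).
\end{equation}
In particular $\Delta_n(X,t)=o((\log n)^{-1/2})$, and
\[
\sum_n\frac{\Delta_n(X,t)}n<\infty\quad\text{if and only if}\quad t=2.
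\]
\end{theorem}

\begin{remark}
The constant $\gamma_2|t-2|/4$ depends neither on $X$ nor on the norm. It arises from the term $(t-2)x^2/(4\log n)$, which is asymptotically the quadratic part of the first correction for Maxwell samples in \cite{Huang}. Taking $E=C[0,1]$, Theorem \ref{th.5} covers the maximal absolute value of every non-deterministic continuous Gaussian process.
\end{remark}

\begin{remark}
We have not evaluated $C_E$ in closed form. The proof of Theorem \ref{th.4} uses vectors with non-zero mean, and no characterization by centred vectors is claimed.
\end{remark}

\section{Analysis of examples}

\noindent\textbf{Isotropic vectors.} Let $X\sim N(\mu,\sigma^2I_N)$ in Euclidean $\R^N$. The tilted vector at level $s=L$ is again isotropic, so all $a_j$ equal one number $a$. Then $\int u^{-1}\rho(du)\le2/a$, whence $L\le2k_\rho(-\kappa)\le2\kappa/a$. On $\Gamma$ we have $|k_\rho(z)-z^2/2|\le a|z|^3$, so $p_\rho=\phi+O(a)$ and $\ell_3(\rho)=O(a)$. By \eqref{eq.ab} and $\kappa^2\ge L$,
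\[
|\beta_n|\le C(a\kappa^{-3}+\kappa^{-4})\le CL^{-2}.
\]
Thus the power $t_n$ gives an error $O(L^{-2})$ uniformly in the drift and the dimension. The slower rate in Theorem \ref{th.2}(iii) is caused by anisotropy.

\medskip
\noindent\textbf{An anisotropic vector in the plane.} Fix $a\in J$ and apply Lemma \ref{le.5} to $Y_{a,b}$ with $b=1/L$. Here $m_n\ge1/4$, so $\kappa=\kappa_n\asymp\sqrt L$, and
\[
X^{(n)}=\bigg(\frac m{1+b\kappa}+\sqrt{\frac b{2(1+b\kappa)}}\,Z_1,\ \sqrt{\frac a{2(1+a\kappa)}}\,Z_2\bigg).
\]
By Lemma \ref{le.6} and Theorem \ref{th.2}(i), $\Delta_n^*(X^{(n)})\asymp L^{-3/2}$. Informally, the squared first coordinate is nearly normal and the squared second coordinate has an exponential tail. The maximum falls where the second tail takes over from the first.

\medskip
\noindent\textbf{A norm with corners.} The bound $o(L^{-1/2})$ in Theorem \ref{th.5} cannot be improved. Given positive $\eta_n\to0$, choose $n_j$ with $\eta_{n_j}+L_j^{-1/2}\le4^{-j}$, where $L_j=\log n_j$. Define $z_j$ by $\PP(|Z|\le z_j)=e^{-1/n_j}$, and take $n_j$ so sparse that $z_{j+1}\ge z_j+1\ge2$. On $\R^2$ put
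\[
\|(x_1,x_2)\|=|x_2|+\sum_{j\ge1}2^{-j}\max\{|x_1|,|x_2|/z_j\},\qquad X=(1,Z).
\]
Then $\|X\|$ is a piecewise linear function of $|Z|$. Its slope lies in $[1,2]$ and jumps by $2^{-j}/z_j$ at $z_j\sim\sqrt{2L_j}$. By Mills' ratio, the quantiles of $|Z|$ at $\Lambda(L_j\pm1)$ are $z_j\pm(1+O(1/L_j))/z_j$. So, for fixed $t$,
\[
r(U_{n_j,t})\ge1+2^{-j-1}/z_j-C/L_j.
\]
Lemma \ref{le.2}(i) now gives $\Delta_{n_j}(X,t)\ge c2^{-j}L_j^{-1/2}$ for large $j$. Hence $\Delta_n(X,t)$ is not $O(\eta_nL^{-1/2})$. In particular, the term $\omega_n$ cannot be dropped from \eqref{eq.fixed}.

\section{Proof of main result}

Throughout this section $T=L^{1/8}$, except that the proofs of Theorems \ref{th.3} and \ref{th.4} do not need it.

\medskip
\noindent\textbf{Proof of Theorem \ref{th.1}.} Constants may depend on $B$. We have
\[
(\log V_t')'=\alpha+(t/2-1)\eps,\qquad\eps'=\eps(\alpha-\eps).
\]
By \eqref{eq.bounds}, for $|s-L|\le T$,
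\[
\eps\le2\eps_n,\qquad\eps'=O(\eps_n/L),\qquad\eps''=O(\eps_nL^{-3/2}).
\]
Also $|t/2-1|\eps_n\le|\xi_n(t)|+|\alpha_n|\le C/L$. Hence the first two derivatives of $\log V_t'$ at $L$ are $\xi_n(t)$ and $\beta_n+O(L^{-2})$, and the third is $O(L^{-2})$ on $|s-L|\le T$. For $U=U_{n,t}$ and $|x|\le T$, it follows that
\begin{equation}\label{eq.U}
U'(x)=1+P_n'(x)+O\Big(\frac{1+|x|^3}{L^2}\Big),\qquad U(x)=x+P_n(x)+O\Big(\frac{1+x^4}{L^2}\Big).
\end{equation}
On this range $P_n''=O(1/L)$. So for $|x|\le T/2$ the inverse $u=U^{-1}(x)$ satisfies $|u-x|\le1$ and
\[
u=x-P_n(x)+O\Big(\frac{1+x^4}{L^2}\Big),\qquad\frac{du}{dx}=1-P_n'(x)+O\Big(\frac{1+|x|^3}{L^2}\Big).
\]
Since $(\psi_t(M_n)-d_n)/c_n\overset{d}{=}U(G)$, we get
\[
g_n(x)=\Lambda'(u)\frac{du}{dx}=\Lambda'(x)-(\Lambda'P_n)'(x)+O\big(L^{-2}(1+x^4)e^{-|x|}\big),\qquad|x|\le T/2.
\]
The integrals of $g_n$, $\Lambda'$ and $|(\Lambda'P_n)'|$ over $|x|>T/2$ are $O(e^{-T/4})$. This proves \eqref{eq.pdf}, and \eqref{eq.cdf} follows by integration. \qed

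\medskip
\noindent\textbf{Proof of Theorem \ref{th.2}.} (i) By \eqref{eq.U} and Lemma \ref{le.2}(ii), for $|\xi_n(t)|\le B/L$,
\begin{equation}\label{eq.D}
\Delta_n(X,t)=\min_{\deg R\le1}\big\|\xi_n(t)x^2/2+\beta_nx^3/6-R\big\|_\Lambda+O(L^{-2}).
\end{equation}
As $\beta_n=O(L^{-3/2})$, this gives the first formula.

The map $t\mapsto\xi_n(t)$ is an increasing bijection of $\R$. Over all real $\xi_n(t)$, the main term of \eqref{eq.D} has minimum $\gamma_3|\beta_n|/6$, attained at a value $O(|\beta_n|)=o(1/L)$. So the second formula holds with the infimum restricted to $|\xi_n(t)|\le1/L$.

To exclude other powers, note that $\psi_{t'}\circ\psi_t^{-1}$ is increasing and convex for $t'>t$. Hence $r(U_{n,t})$ is nondecreasing in $t$. When $\xi_n(t)=\pm1/L$, \eqref{eq.U} gives $r(U_{n,t})=1\pm1/L+O(L^{-3/2})$. By Lemma \ref{le.2}(i), $\Delta_n(X,t)\ge c/L$ whenever $|\xi_n(t)|>1/L$. For large $n$ these powers do not affect the infimum.

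(ii) The upper bound follows from (i) and \eqref{eq.bounds}. For the lower bound, apply Lemma \ref{le.5} to the one-dimensional vector $Y_n=Y_{0,1/L}$. Its measure is supported by $[0,1/L]$, so $m_n\ge1/2$ and $\ell_2(\rho_n)\to-1$. Also $q_n/v_n\ge L/4$, so $\eps_n=O(L^{-3/2})$. Thus $|\xi_n(t)|\ge(1+o(1))/(4L)$.

(iii) By (i), it suffices to study $L^{3/2}|\beta_n|$. Take any sequence of vectors, and let $\rho_n,\kappa_n$ be the quantities of Lemma \ref{le.4} at $s=L$. Along a subsequence, $\rho_n\to\rho\in\cR$. Since $\kappa_n\to\infty$, \eqref{eq.S} gives, for every fixed $\tau>0$,
\[
\limsup\frac L{\kappa_n^2}=\limsup\frac12\int\frac{\rho_n(du)}{1+u\kappa_n}\le\frac12\int\frac{\rho(du)}{1+u\tau}.
\]
The right side tends to $\rho(\{0\})/2$ as $\tau\to\infty$. By \eqref{eq.ab} and the continuity of $\ell_3$, the upper limit in (iii) is at most $C_E$.

Conversely, let $\rho\in\cR$ with $\rho(\{0\})>0$. The function $(1+uL)^{-1}$ is continuous and has $\rho$-integral at least $\rho(\{0\})$. So we can choose $Y_n$ with $\rho_n\to\rho$ and $m_n\ge\rho(\{0\})-1/L$. Lemma \ref{le.5} then provides vectors with
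\[
\liminf L^{3/2}|\beta_n|\ge(\rho(\{0\})/2)^{3/2}|\ell_3(\rho)|.
\]
This proves the limit. Lemma \ref{le.3} bounds $C_E$ from above, and $\rho=\rho_{a,0}$ with $a\in J$ bounds it from below.

Now let $\dim E=\infty$. Tilting preserves centring, so only the examples need to be changed. In (ii), let $Y_n$ have $N=\lceil2L^2\rceil$ independent standard normal coordinates. Then $a_j\le1/L$ and $q_n/v_n\ge L$. In (iii), replace the first coordinate of $Y_{a,b}$ by $N$ independent centred coordinates of variance $\lambda$, where $2N\lambda^2=1-a^2/2$. The resulting measures tend to $\rho_{a,0}$ as $N\to\infty$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th.3}.} We use the Borsuk--Ulam theorem, as in the theory of nonlinear widths \cite{DHM}. It suffices to work in $\R^3$. For
\[
\omega=(w,\theta,\nu,a)\in\Omega=[0,1]\times[1,2]\times[3,4]\times J,
\]
put $\kappa=\nu\sqrt L$ and $v=\kappa/\theta$. Consider the equation in $b$
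\begin{equation}\label{eq.b}
k_{\rho_{a,b}}(-\kappa)+\log\kappa=L+w.
\end{equation}
Its left side is strictly decreasing in $b$, because
\[
\partial_b\int\frac{\rho_{a,b}(du)}{1+u\kappa}=-\Big(1-\frac{a^2+b^2}2\Big)\frac{\kappa}{(1+b\kappa)^2}.
\]
At $b=0$ it is at least $\kappa^2/4\ge9L/4$. At $b=10/\sqrt L$ it is at most
\[
\frac\kappa2\Big(a+b+\frac1b\Big)+\log\kappa\le\frac L5+O(\sqrt L).
\]
So for large $n$, \eqref{eq.b} has a unique solution $b\in(0,10/\sqrt L)$, and this solution is continuous in $\omega$.

Choose $q>1+\max_\Omega v\,\EE\|Y_{a,b}\|^2$. Let $Y=(\sqrt v\,Y_{a,b},y_3)$, with the constant $y_3>0$ chosen so that $\EE\|Y\|^2=q$. Let $X_\omega$ be obtained by tilting $Y$ by $e^{-\theta\|Y\|^2}$. Its law is continuous in $\omega$. Applying \eqref{eq.S} with $y=u/v$ gives, uniformly for $|u|\le1$,
\begin{equation}\label{eq.jet}
S_\omega(q+u)-L=A_0+A_1u+A_2L^{-1}u^2+A_3L^{-3/2}u^3+O(L^{-2}).
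\end{equation}
Here the $A_j$ do not depend on $u$. As $n\to\infty$, uniformly on $\Omega$,
\[
(A_0,A_1,A_2,A_3)\to\Big(w-\ell_0,\ \theta,\ -\frac{\ell_2\theta^2}{2\nu^2},\ -\frac{\ell_3\theta^3}{6\nu^3}\Big),\qquad\ell_j=\ell_j(\rho_{a,0}).
\]
The limiting map is continuous and injective. Indeed, $A_1$ determines $\theta$, and $A_3/A_2^{3/2}$ determines $a$ by Lemma \ref{le.6}. Then $A_2$ determines $\nu$ and $A_0$ determines $w$.

Fix a three-dimensional sphere inside $\Omega$. By compactness, for large $n$ the vectors $(A_j)$ at any two antipodal points are at distance at least $c$. By the Borsuk--Ulam theorem, there are antipodal points $\omega,\omega'$ with $\vartheta(X_\omega)=\vartheta(X_{\omega'})$. The two cubics in \eqref{eq.jet} differ by at least $cL^{-3/2}$ in some coefficient. All norms on cubics are equivalent, so for some $|u|\le1$,
\[
|S_\omega(q+u)-S_{\omega'}(q+u)|\ge cL^{-3/2}.
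\]
Now $\PP(M_n^2\le q+u)=\Lambda(S(q+u)-L)$, and the argument of $\Lambda$ is bounded. Hence the two distribution functions of $M_n$ differ by at least $cL^{-3/2}$ at $\sqrt{q+u}$. They are approximated by the same $\Psi_\vartheta$, so one of the errors is at least half as large. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th.4}.} We first find a line along which the norm is not symmetric. This is a form of a classical characterization of inner product spaces (James \cite{James}), and we include the argument.

Suppose that for all $x$ and $e\ne0$, the function $s\mapsto\|x+se\|$ is symmetric about some point $s^*$. Fix a two-dimensional subspace with basis $x,e$. By homogeneity, the linear map that fixes $x+s^*e$ and sends $e$ to $-e$ is an isometry of this plane. The compact group of linear isometries of the plane preserves some inner product, and for that inner product our map is the orthogonal reflection along $e$. Since $e$ is arbitrary, all reflections are isometries. So the norm is Euclidean on every plane, and the parallelogram law holds in $E$, contrary to assumption.

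Hence some $f(s)=\|x+se\|$ has no centre of symmetry. For $r>\min f$, write $\{f\le r\}=[s_-(r),s_+(r)]$. The functions $s_+$ and $-s_-$ are concave, increasing and unbounded, and $s_++s_-$ is not constant. So at some $r$ both are differentiable, with different positive derivatives. After rescaling and reparametrizing the line, we may assume that
\[
r=1,\qquad s_\pm(1)=\pm1,\qquad p_\pm:=\pm s_\pm'(1)>0,\qquad p_+\ne p_-.
\]
Let $1-\Phi(u_n)=1/n$ and $X^{(n)}=x+(Z/u_n)e$. For fixed $y$,
\[
\pm u_ns_\pm(e^{y/u_n^2})=u_n+(p_\pm y+o(1))/u_n.
\]
Mills' ratio therefore gives
\[
\PP(M_n\le e^{y/u_n^2})\to\Lambda(H(y)),\qquad H(y)=-\log(e^{-p_+y}+e^{-p_-y}).
\]
Suppose that $\Delta_n^*(X^{(n)})\to0$ along a subsequence. Then there are powers $\tau_n$ and increasing affine maps $A_n$ with $A_n(\psi_{\tau_n}(e^{y/u_n^2}))\to H(y)$ for every $y$. The increments of the left side between consecutive integers form a geometric progression. So the positive numbers $H(j+1)-H(j)$, $j\in\mathbb Z$, form one too. But they tend to $\min\{p_+,p_-\}$ as $j\to\infty$ and to $\max\{p_+,p_-\}$ as $j\to-\infty$, which is impossible. The last assertion now follows from Theorem \ref{th.2}. \qed

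\medskip
\noindent\textbf{Proof of Theorem \ref{th.5}.} Constants may depend on $X$ and $t$. Let $h$ be as in Lemma \ref{le.1} and put $\zeta(s)=\Phi^{-1}(\Lambda(s))$. Then $V_t'=h(\zeta)^{t-1}h'(\zeta)\zeta'$.

The inverse $S_0$ of $\zeta$ satisfies $S_0(z)=z^2/2+O(\log z)$, $S_0'(z)=z+O(1/z)$ and $S_0''(z)=1+O(z^{-2})$, by Mills' ratio. Therefore
\[
(\log\zeta)'=\frac1{2s}+O(s^{-3/2}),\qquad(\log\zeta')'=-\frac1{2s}+O(s^{-3/2}).
\]
By Lemma \ref{le.1} and convexity, $0\le h(z)-zh'(z)\le h(0)$ for $z\ge0$. So $zh'(z)/h(z)=1+O(1/z)$, and $(\log h(\zeta))'=1/(2s)+O(s^{-3/2})$. Thus, for $s$ beyond some $s_1\ge1$,
\[
\log V_t'(s)=\frac{t-2}2\log s+R_1(s)+R_2(s).
\]
Here $R_1$ is locally Lipschitz with $R_1'=O(s^{-3/2})$, and $R_2=\log h'(\zeta)$ is nondecreasing. Since $h(z)\ge\sigma z$,
\begin{equation}\label{eq.R2}
\int_{s_1}^\infty\sqrt s\,dR_2(s)\le C\int_0^\infty z\,dh'(z)=C\int_0^\infty(\sigma-h'(z))\,dz\le Ch(0).
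\end{equation}
Put
\[
\omega_n=\int_{s_1}^\infty e^{-|s-L|/16}\,dR_2(s).
\]
We have $\sqrt L\le C\sqrt s\,e^{|s-L|/32}$ and $\sup_s\sum_nn^{-1}e^{-|s-\log n|/32}<\infty$. So \eqref{eq.R2}, dominated convergence and Fubini's theorem give the two stated properties of $\omega_n$.

For $|x|\le T$, the increment $|R_2(L+x)-R_2(L)|$ is at most $\omega_ne^{|x|/16}$. It is also $O(L^{-1/2})$ by \eqref{eq.R2}. Hence $U_{n,t}'=1+O(L^{-1/2})$ on this range, so $|U_{n,t}(x)-x|\le1$, and
\[
U_{n,t}(x)=x+\frac{(t-2)x^2}{4L}+O\big((L^{-3/2}+\omega_n)e^{|x|/8}\big).
\]
Lemma \ref{le.2}(ii) gives \eqref{eq.fixed}. The remaining assertions follow because $\sum1/(n\log n)$ diverges and $\sum1/(n(\log n)^{3/2})$ converges. \qed

\end{document}
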